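# Safe Grid Search in Any Dimension: Tight Complexity without Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a regularized estimator means solving its training problem on a grid of hyperparameters. We determine how many solves are needed, in the worst case, to certify an $\epsilon$-solution everywhere in a box of $k$ regularization parameters. Let $L_1\ge\dots\ge L_k\ge1$ be the logarithmic widths of the box, and let $F$ be the objective value of the initial vector. For $\epsilon\lesssim F/L_1^2$, and up to a factor $e^{O(k)}$, the answer is
$$\sqrt{L_1F/\epsilon}\quad(k=1),\qquad\qquad \sqrt{L_1L_2}\;L_3\cdots L_k\;(F/\epsilon)^{k/2}\quad(k\ge2).$$
A greedy rule with an inexact solver attains this bound for every nonnegative loss and all nonnegative penalties. The matching lower bound holds for least squares with weighted $\ell_1$ penalties, even when arbitrary linear combinations of the computed vectors are allowed. This removes the regularity assumptions from the complexity bound of Ndiaye et al. (2019), replaces its logarithmic factor by the square root, and extends it to several parameters.

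## 1 Introduction

Many estimators minimize a data-fitting term plus penalties, and their accuracy depends on the weights $\lambda$ given to the penalties. These weights are usually selected by training on a grid and comparing validation errors. The search is *safe* if, for every admissible $\lambda$, one of the computed vectors is certified to be nearly optimal. Its cost is governed by the number of grid points.

Exact solution paths can have exponentially many pieces (Gärtner et al., 2012; Mairal & Yu, 2012). Approximate paths are much shorter. For one parameter, Giesen et al. (2010) obtained $O(1/\epsilon)$ points, and Mairal & Yu (2012) and Giesen et al. (2012) obtained $O(1/\sqrt\epsilon)$. Ndiaye et al. (2019) made the roles of the range and of the solver accuracy $\epsilon_c$ explicit. With $L=\log(\lambda_{\max}/\lambda_{\min})$, their main result is
$$T_\epsilon\le L\cdot\frac{C_f(\epsilon_c)}{\mathcal W_{f^*}(\epsilon-\epsilon_c)}.\tag{1}$$
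Here the loss $f$ is uniformly smooth and either uniformly convex or generalized self-concordant, and $C_f$ and $\mathcal W_{f^*}$ depend on its moduli. This leaves three questions:

- Does the complexity really depend on the regularity of $f$?
- Is the factor $L$ necessary?
- What is the complexity for several parameters? They leave this case to future work.

Multi-dimensional domains were studied by Blechschmidt et al. (2015), whose bounds in $\epsilon$ are products of one-dimensional complexities, and by Giesen et al. (2019). Interpolation and basis expansions give faster rates under further smoothness assumptions (Zhu & Liu, 2021; Dong et al., 2025).

The problem is also one of approximating a concave function, namely the optimal value. In one variable, sandwich algorithms do this at rate $\epsilon^{-1/2}$ (Burkard et al., 1991; Rote, 1992). The order $\sqrt{L/\epsilon}$ appears in Saxena et al. (2018), for polygonal approximation of a given concave function in mechanism design.

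In $k$ variables, the exponent $k/2$ for polytope approximation is classical (Dudley, 1974; Bronshtein & Ivanov, 1975), and Naszódi et al. (2020) obtained a constant $e^{O(k)}$. Applying such results on cells of constant logarithmic width shows that a path of size $O_k(L_1\cdots L_k(F/\epsilon)^{k/2})$ exists. On the algorithmic side, Lammel & Küfer (2023) reach the exponent $k/2$ with sandwich algorithms under smoothness assumptions. Ararat et al. (2023) reach it for the number of iterations of a method that solves projection problems at the vertices of a polytope.

**Contributions.** We determine the joint dependence on $\epsilon$, $F$ and all the widths, up to $e^{O(k)}$ (Propositions 1 and 3). The two widest ranges enter through square roots, and every other range enters linearly. Thus multiplying the one-dimensional complexities gives the right order for two parameters, but not for three or more.

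The upper bound counts all calls to an inexact solver and uses neither convexity nor smoothness. The lower bound uses the quadratic loss and also applies to interpolation schemes. For $k=1$, we additionally adapt the bisection sandwich rule to obtain an explicit constant for every $\epsilon_c<\epsilon$ (Proposition 2).

The greedy rule is the maximum-error sandwich rule. The idea of pairing a region with a polar region through their volume product comes from Arya et al. (2012) and Naszódi et al. (2020). Our additions are its use along the iterations of an inexact algorithm, the weights that produce the two square roots (Lemma 4), and the matching construction.

| Result | Setting | Number of solves |
|---|---|---|
| Ndiaye et al. (2019) | $k=1$; $f$ is $\mu$-strongly convex and $\nu$-smooth | $O\big(L\sqrt{(\nu/\mu)F/(\epsilon-\epsilon_c)}\big)$ |
| Proposition 2 | $k=1$; any $f\ge0$ | at most $2+\frac32\sqrt{LF/(\epsilon-\epsilon_c)}$ |
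| Proposition 3 | any $k$; any $f\ge0$ | at most $C^kW(F/\epsilon)^{k/2}$ |
| Proposition 1 | any $k$; least squares | at least $c^kW(F/\epsilon)^{k/2}$ |

*Table 1: Bounds for a path started at $\beta=0$, with $F=f(0)$. The factor $W$ is defined in (3).*

**Notation.** The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Inequalities between vectors are coordinatewise. For $S\subset\mathbb R^k$, $|S|$ is its volume and $S^\circ=\{q:\langle q,z\rangle\le1\ \forall z\in S\}$ is its polar. We write $s_+=\max(s,0)$ and $\bar k=\min(k,2)$.

## 2 Problem setup

For a design matrix $X\in\mathbb R^{n\times p}$ and $\lambda\in\mathbb R_+^k$, consider
$$P_\lambda(\beta)=f(X\beta)+\sum_{j=1}^k\lambda_j\Omega_j(\beta),\qquad v(\lambda)=\inf_\beta P_\lambda(\beta).\tag{2}$$
The functions $f,\Omega_1,\dots,\Omega_k$ take values in $[0,+\infty]$, and $\beta$ ranges over the set where all terms are finite.

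The parameters lie in a box $\Lambda=\prod_j[\lambda_j^-,\lambda_j^+]\subset(0,\infty)^k$. Put $L_j=\log(\lambda_j^+/\lambda_j^-)$. After reordering the parameters and enlarging very short ranges, we assume $L_1\ge\dots\ge L_k\ge1$. Define
$$W=\sqrt{L_1}\quad\text{if }k=1,\qquad W=\sqrt{L_1L_2}\,\prod_{j\ge3}L_j\quad\text{if }k\ge2.\tag{3}$$
We are given an initial vector $\beta^0$ and set $F=P_{\lambda^+}(\beta^0)$. For $\beta^0=0$ and penalties vanishing at $0$, this is $\|y\|_2^2/2$ in least squares and $n\log2$ in logistic regression.

**Definition 1 ($\epsilon$-path).** A vector $\beta$ is an *$\epsilon$-solution* at $\lambda$ if $P_\lambda(\beta)-v(\lambda)\le\epsilon$. An *$\epsilon$-path* is a set containing an $\epsilon$-solution at every $\lambda\in\Lambda$.

A *solve* at $\lambda^t\in\Lambda$ returns a vector $\beta^t$ and a number $d_t$ such that
$$d_t\le v(\lambda^t),\qquad P_{\lambda^t}(\beta^t)-d_t\le\epsilon_c.\tag{4}$$
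For convex problems, $d_t$ is a dual objective value and (4) is the duality gap criterion used by Ndiaye et al. (2019). Our upper bounds hold for any answers satisfying (4). We write $T_\epsilon$ for the number of solves, and the output is $\{\beta^0,\dots,\beta^{T_\epsilon}\}$.

## 3 Bounds and approximation path

We first construct a certificate and then use it to place the grid points. Proofs are given in the Appendix.

### 3.1 Preliminary results

After $t$ solves, define on $\mathbb R_+^k$ the upper and lower models
$$U_t(\lambda)=\min_{0\le s\le t}P_\lambda(\beta^s),$$
$$V_t(\lambda)=\max\Big\{\sum_{s=1}^t\nu_sd_s:\ \nu\ge0,\ \sum_s\nu_s\le1,\ \sum_s\nu_s\lambda^s\le\lambda\Big\},$$
with $V_0=0$. Their largest gap is $\mathcal G_t=\max_\Lambda(U_t-V_t)$.

**Lemma 1 (Certificate).** *The models are concave and piecewise affine. For $t\ge1$,*
$$0\le V_{t-1}\le V_t\le v\le U_t\le U_{t-1},\qquad U_t(\lambda^t)-V_t(\lambda^t)\le\epsilon_c,$$
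*and $U_0\le F$ on $\Lambda$. In particular, $\{\beta^0,\dots,\beta^t\}$ is a $\mathcal G_t$-path. A maximizer of $U_t-V_t$ on $\Lambda$ can be found with at most $\binom{t+k+1}{k+1}$ linear programs in $k+1$ variables.*

Let $\mathcal C$ be the class of upper semicontinuous concave functions from $\mathbb R_+^k$ to $[0,F]$. Our main tool limits how often a monotone sequence in $\mathcal C$ can rise noticeably while staying in a thin band.

**Lemma 2 (Monotone chains).** *Let $0<\delta\le2F$, and let $w_0\le\dots\le w_N$ belong to $\mathcal C$, with $w_N-w_0\le\delta$. The number of indices $i$ such that $w_i-w_{i-1}\ge\delta/8$ somewhere in $\Lambda$ is at most*
$$C^k\,W\,(F/\delta)^{k/2}\,(1+L_1\delta/F)^{\bar k/2}.$$

### 3.2 Discretization strategies

**Greedy grid.** For any $k$, we solve where the certificate is weakest.

> **Algorithm 1.** Set $t=0$. While $\mathcal G_t>\epsilon$:
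> 1. Choose $\lambda^{t+1}\in\arg\max_\Lambda(U_t-V_t)$.
> 2. Solve at $\lambda^{t+1}$ and increase $t$ by one.

By Lemma 1, the output is an $\epsilon$-path. The selection step uses only the grid points and the numbers $f(X\beta^s)$, $\Omega_j(\beta^s)$ and $d_s$. For fixed $k$, its cost is polynomial in $t$.

**Geometric bisection.** For $k=1$, there is a simpler rule whose solves can run in parallel within each round.

> **Algorithm 2.** Solve at both endpoints of $\Lambda$ and declare $\Lambda$ active. While some interval is active, perform a round: let $U$ be the current upper model and, for each interval $I=[x,x']$ active at the start of the round:
> 1. Let $\ell_I$ be the affine interpolant of the lower bounds $d_s$ obtained at $x$ and $x'$.
> 2. If $U-\ell_I\le\epsilon$ on $I$, discard $I$.
> 3. Otherwise, solve at $\sqrt{xx'}$ and split $I$ there into two active intervals.

Concavity of $v$ gives $\ell_I\le v$ on $I$, so this output is also an $\epsilon$-path.

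### 3.3 Limitations of regularity-based bounds

The analysis behind (1) follows the gap of a single primal-dual pair as $\lambda$ moves. For least squares with one parameter, the gap of an exact pair grows quadratically. This fails with two parameters. For
$$P_\lambda(\beta)=\tfrac12(1-\beta_1-\beta_2)^2+\lambda_1|\beta_1|+\lambda_2|\beta_2|,$$
we have $v=s-s^2/2$ whenever $s=\min(\lambda_1,\lambda_2)<1$. This function has a kink along the diagonal.

The exponent also needs care. If $f$ is uniformly convex of order $d$, its conjugate is smooth of order $d/(d-1)$, so the expression in (1) is of order $\epsilon^{-(d-1)/d}$. Proposition 2 improves this to $\epsilon^{-1/2}$.

The rate $\epsilon^{-1/d}$ stated in the abstract of Ndiaye et al. (2019) cannot hold for all such losses when $d>2$. Take $P_\lambda(\beta)=|1-\beta|^d/d+\lambda|\beta|$ and $\Lambda=[1/e,1]$. Then
$$v(\lambda)=\lambda-\tfrac{d-1}{d}\lambda^{d/(d-1)},\qquad -v''\ge\tfrac1{d-1}\ \text{ on }\Lambda.$$
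For each $\beta$, the nonnegative function $\lambda\mapsto P_\lambda(\beta)-v(\lambda)$ is therefore $\frac1{d-1}$-strongly convex. The set where it is at most $\epsilon$ is an interval of length at most $\sqrt{8(d-1)\epsilon}$. Every $\epsilon$-path thus needs at least $c/\sqrt{d\epsilon}$ vectors.

### 3.4 Complexity

**Lower bound.** We bound the dimension of the span of a path, which is stronger than bounding its cardinality.

**Proposition 1 (Lower bound for least squares).** *There is an absolute constant $c>0$ with the following property. For every $k\ge1$, every box $\Lambda$ as above, every $F>0$ and every $0<\epsilon\le cF/L_1$, there is an instance*
$$f(X\beta)=\tfrac12\|y-X\beta\|_2^2,\qquad \tfrac12\|y\|_2^2=F,\qquad \Omega_j(\beta)=\sum_m\gamma_{mj}|\beta_m|,\quad\gamma_{mj}>0,$$
*for which every $\epsilon$-path spans a space of dimension at least $c^k\,W\,(F/\epsilon)^{k/2}$.*

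For $k=1$, rescaling the columns of $X$ makes this an ordinary Lasso problem. The proposition applies to every approximation of the form $\beta(\lambda)=\sum_{s\le T}\varphi_s(\lambda)b_s$, with arbitrary vectors $b_s$ and scalar functions $\varphi_s$. Hence linear, spline and polynomial interpolation cannot reduce the worst-case order. The dimensions $n$ and $p$ of the instance depend on $\Lambda$ and $F/\epsilon$.

**Upper bounds.** We begin with the direct counterpart of (1).

**Proposition 2 (One parameter).** *Let $k=1$ and $0\le\epsilon_c<\epsilon$. For every problem (2), Algorithm 2 returns an $\epsilon$-path with*
$$T_\epsilon\le2+\frac32\sqrt{\frac{F\,\log(\lambda^+/\lambda^-)}{\epsilon-\epsilon_c}}.$$
*The bound remains true with $F$ replaced by $\max_sf(X\beta^s)-\min_sf(X\beta^s)$.*

Our main result covers any number of parameters.

**Proposition 3 (Complexity in any dimension).** *Let $k\ge1$, $0<\epsilon\le F/L_1^2$ and $0\le\epsilon_c\le\epsilon/2$. For every problem (2), Algorithm 1 returns an $\epsilon$-path with*
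$$T_\epsilon\le C^k\,W\,(F/\epsilon)^{k/2},$$
*where $C$ is an absolute constant.*

For $\epsilon\le cF/L_1^2$, Propositions 1 and 3 match up to $e^{O(k)}$. In this worst-case sense, the quadratic loss is already as hard as an arbitrary loss. Moreover, finding and certifying a path takes the same order of solves as the number of vectors needed to represent one.

## 4 Validation path

Following Ndiaye et al. (2019), a training certificate can be turned into a guarantee on a validation error $E_v$. Assume that:

- **A1.** $E_v$ is $H$-Lipschitz for the Euclidean norm.
- **A2.** For every $\lambda\in\Lambda$, $P_\lambda$ is closed and $\mu$-strongly convex, with minimizer $\hat\beta^{(\lambda)}$.

These assumptions cover the Elastic Net with both weights tuned and $E_v(\beta)=\|y'-X'\beta\|_2$.

**Corollary 1 (Global selection).** *Let $\epsilon_v>0$ and $\epsilon=\mu\epsilon_v^2/(2H^2)$. Suppose that $\epsilon\le F/L_1^2$ and $\epsilon_c\le\epsilon/2$. After at most $C^kW\big(H\sqrt{F/\mu}/\epsilon_v\big)^k$ solves, the output of Algorithm 1 satisfies*
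$$\min_sE_v(\beta^s)\le\inf_{\lambda\in\Lambda}E_v(\hat\beta^{(\lambda)})+\epsilon_v.$$

We do not claim that this bound is optimal for the selection problem alone.

## 5 Conclusion

At small accuracy, the worst-case size of a safe grid is $W(F/\epsilon)^{k/2}$ up to $e^{O(k)}$, and a greedy rule attains it without regularity assumptions on the loss. We have not determined the best base of the exponential constant. For $k\ge2$, the coarse regime $\epsilon>F/L_1^2$ and the sharp dependence on $\epsilon-\epsilon_c$ as $\epsilon_c\to\epsilon$ also remain to be settled.

## 6 Appendix

### 6.1 Convexity inequalities

We use two published inequalities for convex bodies in $\mathbb R^k$, that is, compact convex sets with nonempty interior.

- **Bourgain & Milman (1987).** If $M=-M$, then $|M|\,|M^\circ|\ge(c/k)^k$.
- **Rogers & Shephard (1957).** Every convex body $K$ satisfies $|K-K|\le\binom{2k}{k}|K|\le4^k|K|$.

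A nonnegative concave function on $\mathbb R_+^k$ is nondecreasing, because it is bounded below along every ray of the orthant. For $w\in\mathcal C$, set $w=-\infty$ outside the orthant and define
$$w^\sharp(g)=\sup_{\lambda\ge0}\{w(\lambda)-\langle g,\lambda\rangle\},\qquad \Gamma_w(\lambda,g)=w^\sharp(g)+\langle g,\lambda\rangle-w(\lambda)\ge0.$$
On $\mathbb R_+^k$, the conjugate $w^\sharp$ is nonincreasing with values in $[0,F]$. Elsewhere it equals $+\infty$. If $w\le w'\le w+\delta$, then $w^\sharp\le w'^\sharp\le w^\sharp+\delta$.

The first lemma shows that raising $w$ at one point raises both $w$ and $w^\sharp$ on regions that cannot both be small. It is a functional analogue of the cap estimate in Naszódi et al. (2020, Lemma 7).

**Lemma 3.** *Let $w\le w'$ belong to $\mathcal C$. Suppose that $w'(x)-w(x)\ge\eta>0$ for some $x\in(0,\infty)^k$. There are compact sets $A\subset\prod_j[x_j/2,3x_j/2]$ and $B\subset\mathbb R_+^k$ such that:*

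1. *$w'-w\ge\eta/4$ on $A$, and $w'^\sharp-w^\sharp\ge\eta/2$ on $B$;*
2. *$\Gamma_w\le2\eta$ on $A\times B$;*
3. *$|A|\,|B|\ge(c\eta/k)^k$.*

*Proof.* Let $g^0$ be a supergradient of $w$ at $x$, and put
$$\tau=\eta/2,\qquad\phi(z)=w(x)+\langle g^0,z\rangle-w(x+z),\qquad S=\{\phi\le\tau\}.$$
The function $\phi$ is nonnegative, convex and lower semicontinuous. It vanishes at $0$ and is continuous there. So $S$ is a closed convex neighborhood of $0$, contained in $-x+\mathbb R_+^k$. Hence $M=S\cap(-S)$ is a symmetric convex body inside $\prod_j[-x_j,x_j]$. Define
$$A=x+\tfrac12M,\qquad B=g^0-\tau S^\circ.$$

For $z\in M$, concavity of $w'$ and the inequality $w'\ge w$ give
$$w'(x+\tfrac z2)\ge\tfrac12w'(x)+\tfrac12w(x+z)\ge w(x)+\tfrac12\langle g^0,z\rangle+\tfrac{\eta-\tau}2\ge w(x+\tfrac z2)+\tfrac\eta4.$$

Now let $g=g^0-q$ with $q\in\tau S^\circ$. If $\phi(z)\le\tau$, then $\langle q,z\rangle\le\tau$. If $\tau<\phi(z)<\infty$, convexity gives $\tau z/\phi(z)\in S$, so $\langle q,z\rangle\le\phi(z)$. Therefore
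$$\Gamma_w(x,g)=\sup_z\{\langle q,z\rangle-\phi(z)\}\le\tau.$$
In particular $w^\sharp(g)$ is finite, so $g\ge0$. Also,
$$w'^\sharp(g)\ge w'(x)-\langle g,x\rangle\ge w^\sharp(g)+\eta-\tau.$$
This proves item 1.

For $z\in M$ and $g\in B$,
$$\Gamma_w(x+z,g)+\Gamma_w(x-z,g)=2\Gamma_w(x,g)+\phi(z)+\phi(-z)\le4\tau.$$
Both terms on the left are nonnegative and $\frac12M\subset M$, so item 2 follows.

Finally, $M^\circ=\overline{\operatorname{conv}}(S^\circ\cup-S^\circ)\subset S^\circ-S^\circ$. In particular, the compact convex set $S^\circ$ has nonempty interior. The two volume inequalities yield
$$|A|\,|B|=(\tau/2)^k|M|\,|S^\circ|\ge(\tau/8)^k|M|\,|M^\circ|\ge(c\eta/k)^k.\qquad\square$$

The next lemma produces the factor $W$. Monotonicity of $w$ saves a factor $L_1$ in one integral, and monotonicity of $w^\sharp$ saves a factor $L_2$ in the other. Put
$$l_j=\lambda_j^-/2,\qquad r_j=2\lambda_j^+,\qquad\widetilde\Lambda=\prod_j[l_j,r_j],$$
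and note that $\log(r_j/l_j)\le3L_j$.

**Lemma 4.** *Let $w\in\mathcal C$, $0<\delta\le2F$ and $\kappa=1+L_1\delta/F$. There are measurable functions $a:\widetilde\Lambda\to\mathbb R_+$ and $b:\mathbb R_+^k\to\mathbb R_+$ such that $a(\lambda)b(g)\ge1$ whenever $\Gamma_w(\lambda,g)\le2\delta$, and*
$$\int a\int b\le(CF/k)^k\,W^2\,\kappa^{\bar k}.$$

*Proof.* When $k=1$, omit everything below that involves an index $j\ge2$.

Let $\lambda'$ denote $\lambda$ with its first coordinate halved, and let $g'$ denote $g$ with its second coordinate halved. Set
$$\omega_1(\lambda)=2\big(w(\lambda)-w(\lambda')\big)+4\delta,\qquad\omega_2(g)=2\big(w^\sharp(g')-w^\sharp(g)\big)+4\delta.$$
If $\Gamma_w(\lambda,g)\le2\delta$, then
$$\langle\lambda,g\rangle\le5F,\qquad\lambda_1g_1\le\omega_1(\lambda),\qquad\lambda_2g_2\le\omega_2(g).\tag{5}$$
The first inequality uses $w\le F$ and $w^\sharp\ge0$. The second follows from $\Gamma_w(\lambda',g)\ge0$, and the third from $\Gamma_w(\lambda,g')\ge0$.

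Define
$$a(\lambda)=\frac{\omega_1(\lambda)+F/L_1}{\lambda_1\cdots\lambda_k},\qquad b(g)=e^k\,b_1(g_1)\,b_2(g)\prod_{j\ge3}b_j(g_j),$$
where
$$b_1(g_1)=\frac{\mathbf 1\{g_1\le5F/l_1\}}{g_1+F/(L_1r_1)},\qquad b_2(g)=\mathbf 1\{g_2\le5F/l_2\}\min\Big(r_2,\frac{\omega_2(g)}{g_2}\Big),$$
$$b_j(g_j)=\max_{l_j\le s\le r_j}s\,e^{-ksg_j/(5F)}\qquad(j\ge3).$$
For $\lambda\in\widetilde\Lambda$ and $g\ge0$ satisfying (5), both indicators equal one, and
$$\big(\omega_1(\lambda)+F/L_1\big)b_1(g_1)\ge\lambda_1,\qquad b_2(g)\ge\lambda_2,\qquad e^k\prod_{j\ge3}b_j(g_j)\ge\prod_{j\ge3}\lambda_j.$$
Thus $a(\lambda)b(g)\ge1$.

To bound the integrals, let $\varphi:(0,\infty)\to[0,F]$ be monotone. For $0<l<r$,
$$\int_l^r|\varphi(s)-\varphi(s/2)|\frac{ds}s=\Big|\int_{r/2}^r\varphi(s)\frac{ds}s-\int_{l/2}^l\varphi(s)\frac{ds}s\Big|\le F\log2.\tag{6}$$
Integrating $a$ first in $\lambda_1$ and using (6), we get
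$$\int a\le\big(2F\log2+3L_1(4\delta+F/L_1)\big)\prod_{j\ge2}3L_j\le12F\kappa\prod_{j\ge2}3L_j.$$
For $b_2$, split the integral at $g_2=5F/r_2$ and apply (6) to the upper part. Uniformly in the other coordinates,
$$\int b_2\,dg_2\le5F+2F\log2+12\delta L_2\le12F\kappa.$$
Next,
$$\int b_1=\log(1+20L_1e^{L_1})\le5L_1.$$
For $j\ge3$, the maximum defining $b_j$ is attained at the point of $[l_j,r_j]$ nearest to $5F/(kg_j)$. Integrating over the three resulting ranges gives
$$\int b_j=\frac{5F}k\Big(1+\frac{\log(r_j/l_j)}e\Big)\le\frac{11FL_j}k.$$
For $k=1$, the product of these bounds is at most $CFL_1\kappa$. For $k\ge2$, it is at most
$$C^kF^kk^{2-k}\kappa^2\,L_1L_2\prod_{j\ge3}L_j^2.$$
Since $k^2\le4^k$, the lemma follows. $\square$

### 6.2 Proof of the preliminary results

*Proof of Lemma 1.* Let $\nu$ be feasible in the definition of $V_t(\lambda)$. Since the loss and the penalties are nonnegative, every $\beta$ satisfies
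$$P_\lambda(\beta)\ge\sum_s\nu_sP_{\lambda^s}(\beta)\ge\sum_s\nu_sd_s.$$
Hence $V_t\le v$. Taking $\nu_t=1$ gives $V_t(\lambda^t)\ge d_t$, so the gap at $\lambda^t$ is at most $\epsilon_c$. The remaining inequalities follow from the definitions, and $U_t$ is a minimum of finitely many affine functions.

By linear programming duality,
$$V_t(\lambda)=\min\big\{\zeta+\langle g,\lambda\rangle:\ \zeta\ge0,\ g\ge0,\ \zeta+\langle g,\lambda^s\rangle\ge d_s\ \ (1\le s\le t)\big\}.$$
The minimum is attained at one of the at most $\binom{t+k+1}{k+1}$ vertices of this polyhedron, which does not depend on $\lambda$. So $V_t$ is also concave and piecewise affine. For each vertex, maximizing $U_t(\lambda)-\zeta-\langle g,\lambda\rangle$ over $\Lambda$ is a linear program. The best of these programs gives $\mathcal G_t$ and a maximizer. $\square$

*Proof of Lemma 2.* Let $I$ be the set of indices being counted. For $i\in I$, apply Lemma 3 to $w_{i-1}\le w_i$ with $\eta=\delta/8$. This gives sets $A_i\subset\widetilde\Lambda$ and $B_i\subset\mathbb R_+^k$.

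The nonnegative increments $w_i-w_{i-1}$ sum to at most $\delta$ at every point of the orthant. The same holds for the increments of the conjugates. By item 1 of Lemma 3,
$$\sum_{i\in I}\mathbf 1_{A_i}\le32,\qquad\sum_{i\in I}\mathbf 1_{B_i}\le16.$$
Since $w_0^\sharp\le w_{i-1}^\sharp$ and $w_0\ge w_{i-1}-\delta$, item 2 gives
$$\Gamma_{w_0}\le\Gamma_{w_{i-1}}+\delta\le2\delta\quad\text{on }A_i\times B_i.$$
Take $a$ and $b$ from Lemma 4 applied to $w_0$. Then $|A_i||B_i|\le\int_{A_i}a\int_{B_i}b$. Item 3 and the Cauchy–Schwarz inequality give
$$\#I\,\Big(\frac{c\delta}k\Big)^{k/2}\le\sum_{i\in I}\Big(\int_{A_i}a\Big)^{1/2}\Big(\int_{B_i}b\Big)^{1/2}\le\Big(512\int a\int b\Big)^{1/2}\le\Big(\frac{CF}k\Big)^{k/2}W\kappa^{\bar k/2}.$$
The powers of $k$ cancel, which proves the claim. $\square$

### 6.3 Proof of the upper bounds

*Proof of Proposition 2.* Fix a round $i\ge0$ and its upper model $U$. There are at most $2^i$ active intervals. They have disjoint interiors and logarithmic width $L_12^{-i}$.

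The affine pieces of $U$ on $\Lambda$ have intercepts of the form $f(X\beta^s)$. These intercepts lie in $[0,F]$ and, by concavity, increase from left to right. For an active interval $I=[x,x']$, let $\Delta_I$ be the intercept of its last piece minus that of its first piece. Then
$$\sum_I\Delta_I\le F.\tag{7}$$

If these two pieces coincide, $U$ equals its chord on $I$. Otherwise they cross at some $z\in(x,x')$, and their slopes differ by $\Delta_I/z$. Since $U$ lies below both pieces, it exceeds its chord by at most
$$\Delta_I\frac{(z-x)(x'-z)}{z(x'-x)}\le\Delta_I\frac{\sqrt{x'}-\sqrt x}{\sqrt{x'}+\sqrt x}=\Delta_I\tanh\Big(\frac{L_12^{-i}}4\Big)\le\frac{\Delta_IL_12^{-i}}4.$$
The first inequality uses $z+xx'/z\ge2\sqrt{xx'}$.

By (4), the chord of $U$ exceeds $\ell_I$ by at most $\epsilon_c$. So $I$ is split only if $\Delta_IL_12^{-i}>4(\epsilon-\epsilon_c)$. Put
$$R=\sqrt{\frac{FL_1}{4(\epsilon-\epsilon_c)}}.$$
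By (7), round $i$ makes at most $\min(2^i,R^22^{-i})$ solves. If $R<1$, no interval is split. Otherwise choose an integer $i_0\ge0$ with $2^{i_0}=\theta R$ and $1\le\theta<2$. The number of splits is at most
$$\sum_{i<i_0}2^i+\sum_{i\ge i_0}R^22^{-i}\le(\theta+2/\theta)R\le3R.$$
Adding the two initial solves proves the bound. The quantity $F$ was used only in (7), which also holds with $\max_sf(X\beta^s)-\min_sf(X\beta^s)$ in its place. $\square$

*Proof of Proposition 3.* The algorithm controls the models only on $\Lambda$, whereas Lemma 2 concerns the whole orthant. We therefore first modify them outside $\Lambda$. For $u=U_t$ or $u=V_t$, define
$$\tilde u(\lambda)=\max\{s\,u(x):\ 0\le s\le1,\ x\in\Lambda,\ sx\le\lambda\},\qquad\lambda\in\mathbb R_+^k.$$
This extension has three properties.

- *It belongs to $\mathcal C$.* Its values lie in $[0,F]$, and it is upper semicontinuous by compactness. For concavity, take feasible pairs $(s,x)$ and $(s',x')$ for two parameters, and $\theta\in[0,1]$. Put $s''=\theta s+(1-\theta)s'$ and choose $x''\in\Lambda$ with $s''x''=\theta sx+(1-\theta)s'x'$. This pair is feasible for the corresponding convex combination of the parameters, and $s''u(x'')\ge\theta su(x)+(1-\theta)s'u(x')$.
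- *It equals $u$ on $\Lambda$.* Since $u$ is concave and nonnegative on the orthant, every feasible pair satisfies $su(x)\le u(sx)\le u(\lambda)$. The pair $(1,\lambda)$ gives equality.
- *It preserves bands.* If $u\le u'\le u+\delta$ on $\Lambda$, then $\tilde u\le\tilde u'\le\tilde u+\delta$ on the orthant, by definition.

The sequence $\mathcal G_t$ is nonincreasing and $\mathcal G_0\le F$. For $i\ge1$, put $\delta=2^i\epsilon$, and say that solve $t$ belongs to phase $i$ if $\delta/2<\mathcal G_{t-1}\le\delta$. Every solve belongs to one phase, and each phase consists of consecutive solves. A nonempty phase has $\delta\le2F$.

Consider any finite run $t_0<t\le t_1$ of solves in phase $i$. All models with indices from $t_0$ to $t_1$ lie between $V_{t_0}$ and $U_{t_0}$, which differ by at most $\delta$ on $\Lambda$. Thus Lemma 2 applies to both chains
$$\widetilde V_{t_0}\le\dots\le\widetilde V_{t_1},\qquad\widetilde U_{t_1}\le\dots\le\widetilde U_{t_0}.$$
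By the greedy choice and Lemma 1, each solve of the run satisfies
$$(U_{t-1}-U_t)(\lambda^t)+(V_t-V_{t-1})(\lambda^t)\ge\mathcal G_{t-1}-\epsilon_c>\delta/4.$$
One of the two terms is at least $\delta/8$, so the solve is counted by Lemma 2 in at least one chain. The phase is therefore finite, with at most
$$2C^kW(F/\delta)^{k/2}(1+L_1\delta/F)^{\bar k/2}$$
solves.

Since $L_1\le\sqrt{F/\epsilon}$ and $\delta\le2F$, we have $1+L_1\delta/F\le3\cdot2^{i/2}$. Summing over the phases gives
$$T_\epsilon\le6C^kW(F/\epsilon)^{k/2}\sum_{i\ge1}2^{-i(k/2-\bar k/4)}.$$
As $k/2-\bar k/4\ge1/4$, the series is bounded by an absolute constant. $\square$

### 6.4 Proof of the lower bound

*Proof of Proposition 1.* We select many well-separated parameters and give each its own feature. Every $\epsilon$-solution at one of these parameters will be dominated by the corresponding coordinate.

**Step 1: normalization.** Rescaling the penalties, we may assume that
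$$\Lambda=\{(e^{u_1},\dots,e^{u_k}):u\in Q\},\qquad Q=\prod_j[-L_j/2,L_j/2].$$
If $k=1$, put $\alpha_1=1$ and $R=L_1/2$. If $k\ge2$, put
$$\alpha=\frac{(L_2/L_1,1,\dots,1)}Z,\qquad Z=k-1+\frac{L_2}{L_1}\in[k/2,k],\qquad R=\frac12.$$
In both cases $\sum_j\alpha_j=1$.

Multiplying the objective by a positive constant preserves its form and scales $F$ and $\epsilon$ together. We may thus assume $F=R/3+1/2$. Then $F\le L_1$ if $k=1$, and $F=2/3$ otherwise.

Define
$$\psi(s)=e^s-1-s,\qquad D(z)=\sum_j\alpha_j\psi(z_j),\qquad\chi(s)=1-e^{-s}(1+s/3)_+^3.$$
The function $\chi$ is continuous and positive away from $0$. It is equivalent to $s^2/6$ at $0$ and tends to $1$ at $\pm\infty$. Fix an absolute constant $c_1\in(0,1/e]$ such that $\chi(s)\ge c_1\min(1,s^2)$, and put
$$h=1200\,\epsilon/c_1.$$
For $k\ge2$ we have $k\alpha_j\ge1/L_1$. So in both cases, if the constant in the hypothesis $\epsilon\le cF/L_1$ is small enough, then
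$$h\le1,\qquad h\le k\alpha_j\ \text{ for all }j,\qquad\sqrt{2\epsilon}\le1/8.\tag{8}$$

**Step 2: separated parameters.** Let $Q'=\{u\in Q:|\langle\alpha,u\rangle|\le R\}$. Choose a maximal family $u^1,\dots,u^p$ in $Q'$ such that
$$D(u^i-u^m)\ge h\quad\text{for all ordered pairs }i\ne m.$$
Such families are finite, because $Q'$ is compact and $\{D<h\}$ is a neighborhood of $0$. By maximality, the $2p$ sets $u^m\pm\{D\le h\}$ cover $Q'$.

The elementary bound $\psi(s)\ge\frac13\min(s^2,|s|)$ gives $\int_{\mathbb R}e^{-\theta\psi}\le10/\sqrt\theta$ for $\theta\ge1$. By (8),
$$|\{D\le h\}|\le e^k\int_{\mathbb R^k}e^{-kD(z)/h}\,dz\le(10e)^k\prod_j\sqrt{\frac h{k\alpha_j}}.$$
Consequently,
$$p\ge c^k\,\epsilon^{-k/2}\,|Q'|\prod_j\sqrt{k\alpha_j}.$$

If $k=1$, then $|Q'|=L_1\ge\sqrt{L_1F}$.

If $k\ge2$, then $\prod_jk\alpha_j\ge L_2/L_1$. For $u$ uniform on $Q$, the variable $\langle\alpha,u\rangle$ is a sum of independent centered uniform variables. Its density is even and log-concave, hence nonincreasing on $\mathbb R_+$. Its support lies in $[-L_2,L_2]$, since $\frac12\sum_j\alpha_jL_j\le kL_2/(2Z)\le L_2$. Therefore $|Q'|\ge|Q|/(2L_2)$, and
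$$|Q'|\prod_j\sqrt{k\alpha_j}\ge\frac{L_1\cdots L_k}{2\sqrt{L_1L_2}}=\frac W2.$$
In both cases,
$$p\ge c^k\,W\,(F/\epsilon)^{k/2}.\tag{9}$$

**Step 3: the instance.** We describe the data in $L^2(J)$, where $J=[-R/3,R/3+1]$. Their span is finite-dimensional, so it can be identified isometrically with some $\mathbb R^n$.

Let $\rho(s)=\min(1,s_+)$ and $t_m=\langle\alpha,u^m\rangle/3$. Define the response, the columns of $X$ and the penalty weights by
$$y\equiv1,\qquad x_m(s)=\rho(s-t_m),\qquad\gamma_{mj}=\tfrac16\alpha_je^{-u_j^m}.$$
Then $\frac12\|y\|^2=F$. Since $1-\rho(s)=\rho(1-s)$,
$$K_{im}:=\langle x_m,y-x_i\rangle=\int_J\rho(s-t_m)\,\rho(1+t_i-s)\,ds.$$
Using $\rho(s)\le s_+$ and $[t_i,t_i+1]\subset J$, we obtain
$$0\le K_{im}\le\tfrac16(1+t_i-t_m)_+^3,\qquad K_{ii}=\tfrac16.$$

At the parameter $\lambda=e^{u^i}$, the total penalty weight on $|\beta_m|$ is
$$\pi_{im}=\tfrac16\sum_j\alpha_je^{u_j^i-u_j^m}.$$
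In particular $\pi_{ii}=K_{ii}$. For $m\ne i$, write $z=u^i-u^m$ and $\sigma=\langle\alpha,z\rangle=3(t_i-t_m)$. Then $6\pi_{im}=1+\sigma+D(z)$, so
$$6(\pi_{im}-K_{im})\ge\big(D(z)-\psi(\sigma)\big)+e^\sigma\chi(\sigma).$$
The first term on the right is nonnegative by Jensen's inequality. There are two cases.

- If $|\sigma|\ge1$, the right side is at least $c_1e^\sigma$.
- If $|\sigma|\le1$, then $\psi(\sigma)\le\sigma^2$ and $c_1e^\sigma\le1$. The right side is then at least $c_1e^\sigma D(z)$.

Since $\min(1,D(z))\ge h$, we conclude that
$$\pi_{im}-K_{im}\ge\tfrac16c_1h\,e^\sigma=200\,\epsilon\,e^{3(t_i-t_m)}\qquad(m\ne i).\tag{10}$$

**Step 4: linear independence.** Let $\mathbf e_i$ be the $i$-th basis vector of $\mathbb R^p$. At $\lambda=e^{u^i}$, expanding the square gives
$$P_\lambda(\beta)-P_\lambda(\mathbf e_i)=\tfrac12\|X\beta-x_i\|^2+\sum_m\big(\pi_{im}|\beta_m|-K_{im}\beta_m\big).$$
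Every term is nonnegative, so $\mathbf e_i$ is optimal. By (8) and (10), any $\epsilon$-solution $\beta$ at this parameter satisfies
$$\|X\beta-x_i\|\le\tfrac18,\qquad\xi:=\sum_{m\ne i}e^{3(t_i-t_m)}|\beta_m|\le\tfrac1{200}.$$

Integrate $X\beta-x_i$ over $[t_i,t_i+1]$. By Cauchy–Schwarz, the result is at most $1/8$ in absolute value. The integral of $x_i$ is $1/2$. The integral of $x_m$ lies in $[0,1]$ and vanishes when $t_m\ge t_i+1$, so it is at most $e^3e^{3(t_i-t_m)}$. Hence
$$\tfrac12|\beta_i-1|\le\tfrac18+e^3\xi<\tfrac14,$$
and therefore $\beta_i>\frac12>\xi$.

From any $\epsilon$-path, choose an $\epsilon$-solution $\beta^{(i)}$ at each parameter $e^{u^i}$. The matrix
$$\big(e^{3t_i}\,\beta^{(i)}_m\,e^{-3t_m}\big)_{i,m}$$
is strictly diagonally dominant by rows, hence invertible. So $\beta^{(1)},\dots,\beta^{(p)}$ are linearly independent, and (9) completes the proof. $\square$

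### 6.5 Proof of the validation bound

*Proof of Corollary 1.* For each $\lambda\in\Lambda$, the output contains an $\epsilon$-solution $\beta^s$. By A2,
$$\|\beta^s-\hat\beta^{(\lambda)}\|_2\le\sqrt{2\epsilon/\mu}=\epsilon_v/H.$$
By A1, $E_v(\beta^s)\le E_v(\hat\beta^{(\lambda)})+\epsilon_v$. Taking the minimum over $s$ and the infimum over $\lambda$ gives the guarantee. The number of solves follows by substituting $\epsilon$ into Proposition 3. $\square$
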